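# Vector Optimization with Linear Bandit Feedback: Sample Complexity for Every Design Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Pareto set identification under a polyhedral ordering cone when the designs form an arbitrary finite set $X\subset\mathbb R^n$ and the $D$ objectives are linear. We show that the minimax sample complexity is governed by a single number $\mathcal W(X)$, the Gaussian width of $X$ under the best fixed sampling distribution. If every Pareto optimal design must be returned, the complexity is $\beta^2\sigma^2(\mathcal W(X)^2+n\log(1/\delta))/\epsilon^2$ up to a factor $O(\log^7 n)$, for every design set and every cone. Here $\beta$ is an explicit constant of the cone. Under the weaker covering condition of Ararat and Tekin, the same dependence on $X$ holds up to a factor $n^{o(1)}$ for well-conditioned cones, once there are polylogarithmically many objectives. The lower bounds apply to all adaptive algorithms, and the upper bound is attained by a non-adaptive one. Thus the polynomial advantage that adaptivity can have with one objective disappears with polylogarithmically many objectives, on every design set.

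## 1 INTRODUCTION

Let $X\subset\mathbb R^n$ be a finite set of designs. Design $x$ has mean reward $\mu_x=\Theta x\in\mathbb R^D$, where the matrix $\Theta$ is unknown. Rewards are compared through an ordering cone $C\subset\mathbb R^D$. Using noisy evaluations of designs, the learner has to solve

$$\text{maximize }\Theta x\text{ with respect to }C\text{ over }x\in X. \tag{1}$$

Ararat and Tekin (2023) introduced this problem for unrelated designs, which is the case where $X$ is the standard basis. They analyzed a non-adaptive method, and named adaptive algorithms and large design spaces as directions for further work. We take up both directions through one question: *How many evaluations does Pareto set identification require on a given design set, and can adaptive sampling reduce this number?*

Section 1.1 reviews what is known, and Section 1.2 describes our results.

### 1.1 Motivation

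For unrelated designs, adaptive elimination methods come with gap-dependent guarantees (Auer et al., 2016; Kone et al., 2023; Karagözlü et al., 2024). Tracking methods address the limit $\delta\to0$ (Crepon et al., 2024; Das et al., 2025). All of these evaluate each design at least once. This is infeasible when designs are mixtures, routes or configurations, whose number can be exponential in $n$.

Large design sets have been treated with linear models (Kim et al., 2023; Kone et al., 2025) and with Gaussian processes (Korkmaz et al., 2024). The resulting bounds are expressed through gaps, dimension, $\log\#X$ or information gain. They do not determine the minimax complexity of a given design set.

The geometry of $X$ is delicate even for one objective. Katz-Samuels et al. (2020) showed how to choose a sampling distribution by minimizing a Gaussian width. Maiti et al. (2026) showed that this width characterizes *non-adaptive* $\epsilon$-best arm identification, and that adaptive algorithms beat it by a polynomial factor on some design sets. We know of no characterization against adaptive algorithms that holds for all $X$. We show that vector optimization admits one.

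### 1.2 Contributions

The first contribution is a lower bound for algorithms that return all Pareto optimal designs (Theorem 4.1). It holds for every design set, every cone and every number of objectives, and it is tight up to a polylogarithmic factor in $n$.

The second and main contribution is a lower bound under the success condition of Ararat and Tekin, which only asks that the Pareto set be covered approximately (Theorem 4.2). For $D=1$ this is best arm identification, where the width is not a lower bound. We prove that it becomes one, up to a factor $n^{o(1)}$, with polylogarithmically many objectives.

The third contribution is the matching upper bound (Theorem 5.1). It extends the scalar fixed-design analysis to vector rewards, with no dependence on $D$ or $\#X$. Complete proofs are in the appendix.

## 2 THE ORDERING CONE AND THE DESIGN SET

We write $|\cdot|$ for the Euclidean or Frobenius norm and $g$ for a standard Gaussian vector. The letter $c$ denotes positive universal constants that may change from line to line. Throughout, $X$ spans $\mathbb R^n$, $n\ge37$, and $L=1+\ln n$.

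The cone $C=\{y: \langle w_\ell,y\rangle\ge0,\ \ell\in[N]\}$ is pointed and has nonempty interior. The $w_\ell$ are unit vectors and none is redundant. The dual cone is $C^+$.

**Definition 2.1.** Let $\alpha_\ell=\max\{\langle w_\ell,u\rangle:u\in C,\ |u|\le1\}$ and $\beta=1/\min_\ell\alpha_\ell$. Let $\rho\in(0,1]$ be the largest number such that each of $C$ and $C^+$ contains a ball of radius $\rho$ centered at a unit vector.

We always have $\beta\le1/\rho$. For the orthant, $\beta=1$ and $\rho=D^{-1/2}$.

**Remark 2.2.** The constant $\beta$ is the $\beta_2$ of Ararat and Tekin. They express $\beta_2$ as the supremum over $y\in\operatorname{int}C$ of $\min_\ell(\langle w_\ell,y\rangle/\alpha_\ell)/\min_\ell\langle w_\ell,y\rangle$. This is at most $\beta$, with equality near the relative interior of the facet with the smallest $\alpha_\ell$.

**Definition 2.3.** For a distribution $\lambda$ on $X$, let $A_\lambda=\sum_x\lambda(x)xx^{\mathsf T}$. The *design complexity* of $X$ is

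$$\mathcal W=\mathcal W(X)=\inf_{\lambda:\,A_\lambda\succ0}\ \mathbb E\max_{x\in X}\langle x,A_\lambda^{-1/2}g\rangle .$$

By Kiefer and Wolfowitz (1960), some distribution $\lambda_G$ satisfies $x^{\mathsf T}A_{\lambda_G}^{-1}x\le n$ on $X$. Hence $\mathcal W^2\le n\min\{n,2\ln\#X\}$.

**Example 2.4.** The order of $\mathcal W^2$ is $n\log n$ for the standard basis and $n^2$ for a fine net of the sphere. Now let $n=b^2$, and let $X$ consist of fine nets of the unit spheres of $b$ orthogonal copies of $\mathbb R^b$. Then $\mathcal W^2\asymp n^{3/2}$. With one objective, unit noise and bounded parameters, a learner can estimate the norm of each block of the parameter and then explore only the best block. This takes $\tilde O(n^{5/4}/\epsilon^2)$ evaluations.

## 3 PARETO SET IDENTIFICATION

In round $t$ the learner chooses $x_t\in X$, possibly at random and using past observations. It observes $\Theta x_t+Y_t$. The noise vectors are independent, centered and norm-subgaussian: $\mathbb P(|Y_t|\ge r)\le2e^{-r^2/2\sigma^2}$ for all $r\geq 0$.

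The Pareto set $P^*$ consists of the designs $x$ for which no $x'$ has $\mu_{x'}-\mu_x\in C\setminus\{0\}$. We use the gap of Ararat and Tekin in its closed form,

$$m(x,x')=\min_\ell\ \langle w_\ell,\mu_{x'}-\mu_x\rangle^+/\alpha_\ell .$$

**Definition 3.1** (Success conditions). A set $P\subseteq X$ is an *$\epsilon$-Pareto set* if:

1. for every $x^*\in P^*$ there are $x\in P$ and $u\in C$ with $|u|\le\epsilon$ and $\mu_x+u-\mu_{x^*}\in C$;
2. $m(x,x^*)\le\epsilon$ for all $x\in P$ and $x^*\in P^*$.

It is *complete* if, in addition, $P^*\subseteq P$.

The first notion is the one of Ararat and Tekin (2023). Completeness is the requirement used by Auer et al. (2016) and Kone et al. (2023). Every design is weakly dominated by a member of $P^*$, so condition 2 gives $m(x,x')\le\epsilon$ for all $x\in P$ and $x'\in X$.

Let $T_{\rm PAC}$ be the smallest budget with which some algorithm returns an $\epsilon$-Pareto set with probability at least $1-\delta$, for every $\Theta$ and every admissible noise. Define $T_{\rm comp}$ in the same way for complete sets. Then $T_{\rm PAC}\le T_{\rm comp}$. We assume $\delta\le\delta_0$, where $\delta_0\le0.1$ is a small universal constant.

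## 4 LOWER BOUNDS

**Theorem 4.1** (Complete identification). For every $X$, $C$ and $D\geq 1$,

$$T_{\rm comp}\ \ge\ \frac{\beta^2\sigma^2}{c\,\epsilon^2}\Big(\frac{\mathcal W^2}{L^7}+n\ln\frac1\delta\Big).$$

**Theorem 4.2** (PAC identification). There is a universal constant $c$ with the following property. For every integer $s\ge1$, every $X$, and every cone of dimension $D\ge c^sL^7$,

$$T_{\rm PAC}\ \ge\ \frac{\rho^4\sigma^2}{c\,\epsilon^2}\Big(\frac{\mathcal W^2}{c^s\,n^{2/s}L^{c}}+n\ln\frac1\delta\Big).$$

**Remark 4.3.** Both proofs start from the optimality condition for the best sampling distribution. It yields a subspace in which no design is very informative, and on which the projection of $\operatorname{conv}(X-X)$ has nearly the largest volume that its width allows.

(a) For Theorem 4.1, we tilt a Gaussian prior so that many designs are nearly tied. Integration by parts, as in the van Trees inequality, shows that the best design then cannot be predicted.

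(b) For Theorem 4.2, ties do not suffice, because the learner may choose among tied designs. We instead attach many scalar problems to nearly orthogonal weight vectors in $C^+$. A successful algorithm solves all of them while acquiring little information. By duality, random signed averages of designs then lie close to a much simpler convex set. Maurey's empirical method (Pisier, 1981), applied on $s$ scales, turns this into an upper bound on volume, which gives a contradiction.

## 5 NAÏVE ELIMINATION AND ITS SAMPLE COMPLEXITY

The following algorithm fixes all its evaluations in advance.

**Algorithm 1** (Naïve elimination with an optimal design).

1. Let $\lambda$ be the average of $\lambda_G$ and a distribution that attains $\mathcal W$ within a factor 2. Put $T_0=c\beta^2\sigma^2(\mathcal W^2+n\ln(1/\delta))/\epsilon^2$.
2. Evaluate at most $9T_0+4(n+1)$ designs, chosen so that $\sum_tx_tx_t^{\mathsf T}\succeq T_0A_\lambda$.
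3. Compute the least squares estimate $\hat\Theta$ and the corresponding gaps $\hat m$.
4. Return $P=\{x:\max_{x'}\hat m(x,x')\le\epsilon/2\}$.

**Theorem 5.1.** Algorithm 1 returns a complete $\epsilon$-Pareto set with probability at least $1-\delta$. For $\epsilon\le\sigma$, it follows that

$$T_{\rm PAC}\le T_{\rm comp}\le \frac{c\beta^2\sigma^2}{\epsilon^2}\Big(\mathcal W^2+n\ln\frac1\delta\Big).$$

**Corollary 5.2.** Let $\epsilon\le\sigma$. The following statements hold uniformly over all design sets.

(i) For every cone, Algorithm 1 is minimax optimal for complete identification up to a factor $O(\log^7n)$.

(ii) Suppose that $D\ge L^8$ and $1/\rho=n^{o(1)}$. This includes the orthant with $L^8\le D\le n^{o(1)}$. Then

$$T_{\rm PAC}=n^{\pm o(1)}\,\frac{\sigma^2}{\epsilon^2}\Big(\mathcal W^2+n\ln\frac1\delta\Big).$$

Part (i) combines Theorems 4.1 and 5.1. For part (ii), take $s=\lfloor\log_cL\rfloor$ in Theorem 4.2, so that $n^{2/s}=n^{o(1)}$. In Example 2.4, the dependence on $n$ therefore rises from at most $n^{5/4+o(1)}$ with one objective to $n^{3/2-o(1)}$ with $\lceil L^8\rceil$ objectives.

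## 6 CONCLUSIONS

The design complexity $\mathcal W(X)$ determines the minimax cost of Pareto set identification on every design set, in the two regimes of Corollary 5.2. In both, a non-adaptive method is nearly optimal. These are worst-case statements, and adaptivity can still help on instances with large gaps. We make no claim about running time.

Two questions remain open. One is the value of $T_{\rm PAC}$ when $2\le D\ll L^7$. The other is whether the factor $n^{o(1)}$ can be made polylogarithmic.

## A SUPPLEMENTAL PROOFS

### A.1 Tools

For $A\subset\mathbb R^k$, let $\operatorname{gw}(A)=\mathbb E\sup_{a\in A}\langle g,a\rangle$. Let $\operatorname{vrad}(A)$ be the radius of a ball with the same volume as $A$. For a symmetric convex body $A$, let $|\cdot|_A$ be the norm with unit ball $A$. The symbols $\omega_i$ denote independent uniform signs.

We use the following facts (Pisier, 1989; Ledoux and Talagrand, 1991; Artstein-Avidan et al., 2015).

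- **Volume.** A compact convex set satisfies $\operatorname{vrad}(A)\le c\operatorname{gw}(A)/\sqrt k$ (Urysohn). A symmetric convex body satisfies $\operatorname{vrad}(A)\ge\sqrt k/(c\,\mathbb E|g|_A)$.
- **Sudakov.** If $\operatorname{gw}(A)\le1$, then $A$ contains an $r$-net of size at most $e^{c/r^2}$.
- **Pisier's inequality.** Let $F(\omega)$ take values in a $k$-dimensional normed space. Then $\sum_i\omega_i\mathbb E[\omega_iF]$ has $L^2$ norm at most $c\ln(2k)$ times that of $F$. The same holds with Gaussian variables in place of signs.
- **Borell.** For a seminorm of a log-concave random vector, the $L^2$ norm is at most $c$ times the median.

We also use symmetrization, the contraction principle, Anderson's inequality and Gaussian concentration.

### A.2 Two lemmas

The first lemma adapts the $\ell$-position argument of Figiel and Tomczak-Jaegermann (1979) to sampling distributions. An invertible linear change of the design coordinates does not alter the problem.

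**Lemma A.1.** After such a change, there are a number $W\ge\mathcal W$ and a subspace $E$ of dimension $k\ge1$ with the following property. Let $\Pi$ be the orthogonal projection onto $E$. Then $S=\Pi\operatorname{conv}(X-X)$ is a symmetric convex body in $E$, and for $g$ standard Gaussian in $E$,

$$\operatorname{gw}(S)\le1,\qquad\mathbb E|g|_S\le ckL^2,\qquad\max_{x\in X}|\Pi x|^2\le\frac{kL}{W^2},\qquad\max_{z\in S}|z|^2\le\frac{2n}{W^2}.$$

In particular,

$$\operatorname{vrad}(S)\ge\frac1{c\sqrt k\,L^2}. \tag{2}$$

*Proof.* Minimize $\mathbb E\max_x\langle x,A^{-1/2}g\rangle$ over matrices of the form $A=(A_{\lambda_G}+A_\lambda)/2$. Call the minimum $W$, so that $W\geq\mathcal W$. Choose coordinates in which the minimizer is $A=I$. Then $|x|^2\le2n$ on $X$.

Let $x(g)$ maximize $\langle x,g\rangle$ over $X$, and put $H=\mathbb E[x(g)g^{\mathsf T}]$. This is the Hessian at $0$ of the convex function $\theta\mapsto\mathbb E\max_x\langle x,\theta+g\rangle$. So $H$ is positive semidefinite, and $\operatorname{tr}H=W$.

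Moving $\lambda$ towards the point mass at $x$ changes the objective at rate $-\frac14\operatorname{tr}(H(xx^{\mathsf T}-A_\lambda))$. This rate is nonnegative, and $A_\lambda\preceq2I$. Hence $x^{\mathsf T}Hx\le2W$ on $X$.

Let $h_1\ge\dots\ge h_n$ be the eigenvalues of $H$. Since $\sum_{j\le n}1/j\le L$, some $k$ satisfies $h_k\ge W/(kL)$. Let $E$ be spanned by the first $k$ eigenvectors. Then $|\Pi x|^2\le2W/h_k\le2kL$ and $\operatorname{gw}(S)\le2W$. The range of $H$ lies in the span of $X-X$, so $S$ has nonempty interior in $E$.

Fix $x_0\in X$. The function $\Pi(x(g)-x_0)$ takes values in $S$, and its linear part is $\Pi Hg$. Pisier's inequality gives $\mathbb E|\Pi Hg|_S\le cL$. The covariance of $\Pi Hg$ dominates $h_k^2I_E$, so $\mathbb E|\Pi g|_S\le cL/h_k\le ckL^2/W$. Finally, divide all designs by $2W$. ∎

From now on we write $\|\theta\|=\max_{z\in S}\langle\theta,z\rangle$ for $\theta\in E$. This is the norm dual to $|\cdot|_S$.

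The second lemma is a standard change of measure. A *scalar procedure* observes $\langle\theta,x_t\rangle$ with $N(0,\sigma^2)$ noise.

**Lemma A.2.** There is a radius $R=R(X,\epsilon)$ with the following property. Suppose that a scalar procedure with budget $T$ returns an $\epsilon$-optimal design with probability at least $1-2\delta$, for every $|\theta|\le R$ with a unique maximizer. Then $T\ge\sigma^2n\ln(1/\delta)/(c\epsilon^2)$.

*Proof.* Run the procedure at $\theta=0$ for exactly $T$ rounds. Let $\pi$ be the law of its output $\hat x$, and let $z=\mathbb E\hat x$. Let $\lambda$ be the average of $\lambda_G$ and the expected sampling frequencies. Put $A=A_\lambda+\operatorname{Cov}(\pi)$.

We have $\operatorname{tr}(A^{-1}(\operatorname{Cov}\lambda+\operatorname{Cov}\pi))\ge n-1$. So some $x\in X$ has $q=(x-z)^{\mathsf T}A^{-1}(x-z)\ge(n-1)/2$. Set $\theta=3\epsilon A^{-1}(x-z)/q$. Then

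$$\langle\theta,x-z\rangle=3\epsilon,\qquad\theta^{\mathsf T}A\theta\le\frac{18\epsilon^2}{n-1}.$$

Since $A\succeq A_{\lambda_G}/2$, this bounds $|\theta|$ in terms of $X$ and $\epsilon$.

By Chebyshev's inequality, under $\mathbb P_0$ the output is $2\epsilon$-suboptimal for $\theta$ with probability at least $1/2$. An arbitrarily small perturbation of $\theta$ makes its maximizer unique. Therefore

$$\frac{18T\epsilon^2}{(n-1)\sigma^2}\ge\operatorname{KL}(\mathbb P_0\|\mathbb P_\theta)\ge\frac12\ln\frac1{8\delta}.\qquad∎$$

### A.3 Proof of Theorem 4.1

**Reduction to one objective.** Take an algorithm for complete identification with budget $T$. Number the facets so that $\alpha_1=1/\beta$. Choose $y$ with $\langle w_1,y\rangle=0$ and $\langle w_\ell,y\rangle>0$ for $\ell\ne1$. It exists because no facet is redundant. Choose $q\in\mathbb R^n$ so that $\langle q,\cdot\rangle$ is injective on $X$.

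From scalar observations we can simulate the two instances

$$\Theta^\pm=w_1\theta^{\mathsf T}\pm a\,yq^{\mathsf T},$$

with $N(0,\sigma^2)$ noise along $w_1$. Run the algorithm on each, and intersect the two outputs.

Suppose that $\theta$ has a unique maximizer $x^*$. Since $\langle w_1,\mu_x\rangle=\langle\theta,x\rangle$, the design $x^*$ is Pareto optimal in both instances. For $x\ne x^*$, consider the instance in which $\pm\langle q,x^*-x\rangle>0$. Given any bound on $|\theta|$, we can fix $a$ so large that $m(x,x^*)=\beta\langle\theta,x^*-x\rangle$ there. Hence, with probability at least $1-2\delta$, the intersection contains $x^*$ and only $(\epsilon/\beta)$-optimal designs.

Lemma A.2 now gives the term $n\ln(1/\delta)$.

**The prior.** Draw $\theta\in E$ with density proportional to $\exp(-k\|\theta\|-|\theta|^2/2)$, and put $v=\mathbb E\|\theta\|$.

The set $\{\|\theta\|\le t\}$ has Gaussian width $t\,\mathbb E|g|_S\le ctkL^2$. By Urysohn's inequality, its standard Gaussian measure is at most $(ctL^2)^k$. By Jensen's inequality, $\mathbb Ee^{-k\|g\|}\ge e^{-k}$. So its prior probability is at most $(ectL^2)^k$. It follows that $v\ge1/(cL^2)$.

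Let $z(\theta)\in S$ be the gradient of $\|\cdot\|$ at $\theta$. Almost surely it equals $\Pi(x^+-x^-)$, where $x^\pm$ are maximizers of $\pm\theta$.

**Success makes $z(\theta)$ predictable.** Let the observations be $y_t=\langle\theta,x_t\rangle+N(0,\sigma_0^2)$, where $\sigma_0=\sigma\beta v/(10\epsilon)$. After rescaling, the procedure above has accuracy $v/10$.

Apply it to $\theta+\zeta q$ and to $-\theta+\zeta q$, using $4T$ observations in total. The known term $\zeta q$ breaks ties. Take $\zeta$ small and $a$ large. Then, with probability at least $1-5\delta$, the two outputs contain maximizers of $\theta$ and $-\theta$ respectively, and contain only $(v/8)$-optimal designs.

Let $\bar\theta$ be the posterior mean, and let $\theta'$ be an independent draw from the posterior. With probability at least $1-10\delta$, the outputs are valid for both $\theta$ and $\theta'$. In that case $\langle z(\theta),\theta'\rangle\ge\|\theta'\|-v/4$. Otherwise the left side is at least $-\|\theta'\|$. By Cauchy–Schwarz and Borell's lemma,

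$$\mathbb E\langle z(\theta),\bar\theta\rangle=\mathbb E\langle z(\theta),\theta'\rangle\ge v-\frac v4-cv\sqrt\delta\ge\frac v2. \tag{3}$$

**Integration by parts.** Put $U=\sigma_0^{-2}\sum_t(y_t-\langle\theta,x_t\rangle)\Pi x_t$. The gradient of the log posterior density is $U-kz(\theta)-\theta$, and it has posterior mean zero. Taking the inner product with $\bar\theta$ gives

$$k\,\mathbb E\langle z(\theta),\bar\theta\rangle=\mathbb E\langle U,\bar\theta\rangle-\mathbb E|\bar\theta|^2\le\tfrac14\mathbb E|U|^2\le\frac{TkL}{W^2\sigma_0^2}.$$

The last step uses that $U$ is a sum of $4T$ martingale differences. Combining this with (3),

$$T\ge\frac{v^3\beta^2\sigma^2W^2}{200L\epsilon^2}\ge\frac{\beta^2\sigma^2\mathcal W^2}{cL^7\epsilon^2}.\qquad∎$$

### A.4 Proof of Theorem 4.2

Take a PAC algorithm with budget $T$. Let $\mathbf e$ and $w_0$ be unit vectors at the centers of balls of radius $\rho$ in $C$ and $C^+$, respectively. Then $\langle w_\ell,\mathbf e\rangle\ge\rho$ for all $\ell\in[N]$.

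On the instance $\Theta=\mathbf e\theta^{\mathsf T}$ with noise along $\mathbf e$, every member of an $\epsilon$-Pareto set is $(\epsilon/\rho)$-optimal for $\theta$. Lemma A.2 gives

$$T\ge\rho^2\sigma^2n\ln(1/\delta)/(c\epsilon^2). \tag{4}$$

It remains to prove the term with $\mathcal W^2$.

#### Step 1: Parameters

Let $c_1$ be a large universal constant, fixed in Step 4. The constants in Steps 2–4 do not depend on it. Put

$$\eta=\frac1{c_1^{s}L^2},\qquad d=\Big\lceil\frac{L^3}{\eta^2}\Big\rceil,\qquad\gamma=\frac{\eta^7}{n^{1/s}},\qquad\zeta=\frac{\rho\eta}L,$$

$$\kappa=\frac{2\epsilon}{\rho\zeta\eta},\qquad\sigma_0=\frac{\sigma}{\kappa\sqrt{d+1}},\qquad\Lambda=d\ln\Big(1+\frac{8\kappa\sqrt n}\epsilon\Big).$$

The hypothesis on $D$ ensures that $D\ge d+2$. We also have $1\le\Lambda\le cdL/(\rho\eta)$.

Let $r_0=c_0L^2\sqrt n/W$. By Lemma A.1 and (2), the universal constant $c_0$ can be chosen so that $r_0\ge k^{-1/2}$ and $S$ lies in the ball of radius $r_0$.

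We will show that the following two inequalities cannot both hold:

$$\Lambda r_0^2\le\eta^7,\qquad\frac{dT}{\sigma_0^2}\max_x|\Pi x|^2\le\gamma^2k. \tag{5}$$

This suffices. If the first fails, then $n\ge W^2\eta^7/(c_0^2L^4\Lambda)$, and (4) gives the theorem. If the second fails, then

$$T\ge\frac{\gamma^2\sigma_0^2W^2}{dL}=\frac{\rho^4\sigma^2W^2}{\epsilon^2}\cdot\frac{\eta^{18}}{4L^3d(d+1)\,n^{2/s}},$$

which also gives the theorem. So assume (5). In particular, $r_0\le1$.

#### Step 2: One output solves many scalar problems

Let $F\cong\mathbb R^d$ be a subspace of $\mathbb R^D$ orthogonal to $\mathbf e$ and $w_0$. For a linear map $M:E\to F$ and a vector $\phi\in E$, consider the instance

$$\mu_x=\kappa\big(M\Pi x+\zeta\langle\phi,x\rangle\mathbf e\big).$$

The noise is $\kappa\sigma_0\xi$, where $\xi$ is standard Gaussian on $F\oplus\mathbb R\mathbf e$. It is admissible because $\mathbb E\exp(|\xi|^2/(2d+2))\le2$. We always draw $\phi$ as a standard Gaussian vector in $E$. The map $M$ will carry the scalar problems, while $\phi$ prevents the algorithm from returning too rich a set.

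The *summary* $\tau$ of a run consists of its output $P_\tau$ and the number of evaluations of each design. There are finitely many summaries. Given $M$ and the history, the posterior of $\phi$ is Gaussian with covariance

$$\Sigma_\tau=\Big(I+\zeta^2\sigma_0^{-2}\sum_t\Pi x_t(\Pi x_t)^{\mathsf T}\Big)^{-1}.$$

By (5), $\operatorname{tr}(I-\Sigma_\tau)\le\gamma^2k$.

For a partition of $P_\tau$, let $\mathcal D_\tau$ be the set of vectors $\Pi(x-x')$ with $x,x'$ in the same class. Call $\tau$ *thin* if some partition into at most $e^\Lambda$ classes satisfies

$$\operatorname{gw}(\Sigma_\tau^{1/2}\mathcal D_\tau)\le c_2\eta,$$

where $c_2$ is the constant in Borell's lemma. Fix one such partition for each thin $\tau$. It depends on $\tau$ alone.

For $p\le k$, let $\mathcal K_p$ be the set of tuples $\theta=(\theta_1,\dots,\theta_p)\in E^p$ with

$$\mathbb E\Big\|\sum_i\omega_i\theta_i\Big\|^2\le1\qquad\text{and}\qquad\sum_i|\theta_i|^2\le k. \tag{6}$$

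Say that $\tau$ *serves* $\theta$ if there are $a_1,\dots,a_p\in\Pi(P_\tau-P_\tau)$ with

$$\frac1p\sum_i\langle\theta_i,a_i\rangle\ge\frac1p\sum_i\|\theta_i\|-\frac{34\eta}L.$$

**Lemma A.3.** Let $J=4\gamma k+2$. There is a distribution $Q$ on summaries such that, for every $p\le k$ and $\theta\in\mathcal K_p$,

$$Q(\tau\text{ is thin and serves }\theta)\ge e^{-J}.$$

*Proof.* **Encoding.** Draw $u_1,\dots,u_p$ independently and uniformly from $\{\pm d^{-1/2}\}^d$, and put $M=\sum_iu_i\theta_i^{\mathsf T}$. Then $\mathbb E|M|^2\le k$, and

$$M^{\mathsf T}u_i-\theta_i=\sum_{j\ne i}\langle u_j,u_i\rangle\theta_j .$$

Given $u_i$, these coefficients are independent and symmetric. Their largest absolute value has mean at most $\sqrt{2L/d}$. By the contraction principle and (6), $\mathbb E\|M^{\mathsf T}u_i-\theta_i\|\le\sqrt{2L/d}$. By Markov's inequality we can fix the $u_i$ so that

$$|M|^2\le4k,\qquad\frac1p\sum_i\|M^{\mathsf T}u_i-\theta_i\|\le\frac{6\eta}L. \tag{7}$$

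Let $\mathbb P_M$ be the law of the summary for this $M$, averaged over $\phi$.

**Serving.** With probability at least $0.8$, the run succeeds and $\|\phi\|\le10$. Assume this.

For a unit vector $u\in F$, the weight $w=w_0+\rho u$ lies in $C^+$ and has norm at most 2. By condition 1 of Definition 3.1, $P_\tau$ contains a $2\epsilon$-maximizer of

$$\langle w,\mu_x\rangle=\kappa\rho\langle M^{\mathsf T}u,x\rangle+\kappa\zeta\langle w_0,\mathbf e\rangle\langle\phi,x\rangle.$$

This design maximizes $\langle M^{\mathsf T}u,x\rangle$ to within $2\epsilon/(\kappa\rho)+10\zeta/\rho\le11\eta/L$.

Taking $u=\pm u_i$ gives $a_i\in\Pi(P_\tau-P_\tau)$ with $\langle M^{\mathsf T}u_i,a_i\rangle\ge\|M^{\mathsf T}u_i\|-22\eta/L$. By (7), $\tau$ serves $\theta$.

**Thinness.** The set $M\Pi X$ has diameter at most $|M|r_0\le2\sqrt n$. So it splits into at most $e^\Lambda$ parts of diameter at most $\epsilon/\kappa$. This induces a partition of $P_\tau$. Let $\mathcal D$ be its set of projected within-class differences.

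If $x,x'$ lie in one class and $\langle\phi,x'-x\rangle\ge0$, then

$$m(x,x')\ge\kappa\zeta\rho\langle\phi,x'-x\rangle-\epsilon.$$

So condition 2 forces $\max_{z\in\mathcal D}\langle\phi,z\rangle\le2\epsilon/(\kappa\zeta\rho)=\eta$.

With probability at least $0.8$, the history gives success a posterior probability of at least $1/2$. For such a history, Anderson's inequality shows that the seminorm $\max_{z\in\mathcal D}\langle\Sigma_\tau^{1/2}g,z\rangle$ has median at most $\eta$. By Borell's lemma, $\tau$ is thin. Altogether, the event in the lemma has $\mathbb P_M$-probability at least $1/2$.

**Change of measure.** Let $Q$ be the law of the summary when $M$ is replaced by a matrix with independent $N(0,2/\gamma)$ entries. This law does not depend on $\theta$.

Let $M'$ have independent Gaussian entries of variance $2/\gamma$ centered at $M$, and be independent of the run. The chain rule and data processing give

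$$\operatorname{KL}(\mathbb P_M\|Q)\le\frac{\gamma|M|^2}4+\mathbb E\sum_t\frac{|(M-M')\Pi x_t|^2}{2\sigma_0^2}\le\gamma k+\gamma k,$$

where we used (5) and (7). An event of $\mathbb P_M$-probability at least $1/2$ therefore has $Q$-probability at least $\exp(-4\gamma k-2\ln2)$. ∎

#### Step 3: Signed averages of designs

**Lemma A.4.** Let $0<r\le r_0$, and let $p$ be an integer with $kr^2n^{-1/s}\le p\le k$. Let $V\subset S$ be a finite $r$-net of $S$. Then there is a symmetric convex body $G\subset E$ with $\operatorname{gw}(G)\le c\eta$ such that, for all $z_1,\dots,z_p\in S$,

$$\mathbb E\Big|\frac1p\sum_i\omega_iz_i\Big|_{\operatorname{conv}(\pm V)+G}\le c .$$

*Proof.* Put $r'=r/\eta^2$ and $t=5r'/\sqrt{p\eta}$. The bound on $p$ and (5) give

$$t^2\gamma k\le25\eta^2,\qquad t\le5\eta,\qquad1\le\Lambda\le\eta^4/r^2. \tag{8}$$

**One summary.** Let $\tau$ be thin. By Sudakov's inequality, we can refine its partition so that each class projects to a set of diameter at most $2r'$. By (8), the refined partition has at most $\exp(c\eta^4/r^2)$ classes. Choose a representative of each class.

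Write each $a\in\Pi(P_\tau-P_\tau)$ as $\Pi(x-x')$. Let $b(a)\in S$ be the projected difference of the representatives of $x$ and $x'$. Let $v(a)\in V$ be a point nearest to $b(a)$, chosen as a function of $b(a)$. Then

$$a-b(a)\in2\operatorname{conv}\mathcal D_\tau,\qquad|a-b(a)|\le4r',\qquad|b(a)-v(a)|\le r.$$

Define two symmetric convex sets:

- $Y'_\tau$ is the intersection of $2\operatorname{conv}\mathcal D_\tau$ with the ball of radius $4r'/\sqrt{p\eta}$.
- $Y''_\tau$ is the convex hull of $0$ and all vectors $p^{-1}\sum_i\pm(b(a_i)-v(a_i))$ of norm at most $r/\sqrt{p\eta}$.

Split a standard Gaussian vector into independent parts with covariances $\Sigma_\tau$ and $I-\Sigma_\tau$. Thinness and (8) then give

$$\operatorname{gw}(Y'_\tau)\le2c_2\eta+t\gamma\sqrt k\le c\eta.$$

The set $Y''_\tau$ has at most $\exp(cp\eta^4/r^2)$ vertices, so

$$\operatorname{gw}(Y''_\tau)\le\frac r{\sqrt{p\eta}}\sqrt{2cp\eta^4/r^2}\le c\eta .$$

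Thus $Y_\tau=Y'_\tau+Y''_\tau$ has width at most $c\eta$ and radius at most $t$. For every tuple $(a_i)$ in $\Pi(P_\tau-P_\tau)$, two applications of Chebyshev's inequality give

$$\mathbb P_\omega\Big(\frac1p\sum_i\omega_i\big(a_i-v(a_i)\big)\notin Y_\tau\Big)\le2\eta. \tag{9}$$

**Mixtures of summaries.** Let $\mathcal M$ be the set of distributions $\nu$ on thin summaries with $\nu\le e^JQ$. Put

$$G_0=\Big\{\sum_\tau\nu(\tau)y_\tau:\ \nu\in\mathcal M,\ y_\tau\in Y_\tau\Big\}.$$

This set is compact, convex and symmetric. Let $f_\tau(g)=\max_{y\in Y_\tau}\langle g,y\rangle$, which is $t$-Lipschitz. For every $\lambda>0$, Jensen's inequality gives

$$\exp\Big(\lambda\max_{y\in G_0}\langle g,y\rangle\Big)\le e^J\sum_{\tau\text{ thin}}Q(\tau)e^{\lambda f_\tau(g)}.$$

Take expectations, use Gaussian concentration, and optimize over $\lambda$. With (8), this yields

$$\operatorname{gw}(G_0)\le c\eta+t\sqrt{2J}\le c\eta .$$

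Let $B$ be the unit ball of $E$, and set $G=G_0+\eta S+(\eta/\sqrt k)B$. Then $\operatorname{gw}(G)\le c\eta$.

**Duality.** Consider random pairs $(\tau,a)$ in which the law of $\tau$ belongs to $\mathcal M$ and $a\in(\Pi(P_\tau-P_\tau))^p$. The possible means $\mathbb Ea$ form a compact convex subset of $E^p$.

Fix $z_1,\dots,z_p\in S$. For $\theta\in\mathcal K_p$, condition $Q$ on the event of Lemma A.3 and use the tuples that serve $\theta$. Since $\langle\theta_i,z_i\rangle\le\|\theta_i\|$, this gives a pair with

$$\frac1p\sum_i\langle\theta_i,z_i-\mathbb Ea_i\rangle\le\frac{34\eta}L.$$

By the minimax theorem, a single pair $(\tau,a)$ satisfies this for all $\theta\in\mathcal K_p$.

The set $\mathcal K_p$ is the intersection of the two convex bodies in (6). Its support function is the infimal convolution of theirs. So we can write $z_i-\mathbb Ea_i=z'_i+z''_i$, where

$$\frac1p\sum_i\langle\theta_i,z'_i\rangle\le\frac{34\eta}L\quad\text{whenever}\quad\mathbb E\Big\|\sum_i\omega_i\theta_i\Big\|^2\le1, \tag{10}$$

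$$\frac1p\Big(\sum_i|z''_i|^2\Big)^{1/2}\le\frac{34\eta}{L\sqrt k}. \tag{11}$$

Choose $\psi(\omega)$ with $\|\psi\|\le1$ and $\langle\psi,\sum_i\omega_iz'_i\rangle=|\sum_i\omega_iz'_i|_S$. By Pisier's inequality, (10) applies to $\theta_i=\mathbb E[\omega_i\psi]/(cL)$. Hence

$$\mathbb E\Big|\frac1p\sum_i\omega_iz'_i\Big|_S\le c\eta. \tag{12}$$

**Decomposition.** Take $\omega$ independent of $(\tau,a)$, and put $y=p^{-1}\sum_i\omega_i(a_i-v(a_i))\in2S$. With $\mathbb E'$ denoting expectation over $(\tau,a)$,

$$\frac1p\sum_i\omega_iz_i=\frac1p\sum_i\omega_i\mathbb E'v(a_i)+\mathbb E'[y1_{y\in Y_\tau}]+\mathbb E'[y1_{y\notin Y_\tau}]+\frac1p\sum_i\omega_iz'_i+\frac1p\sum_i\omega_iz''_i .$$

The first term lies in $\operatorname{conv}(\pm V)$ and the second in $G_0$. By (9) and (12), the third and fourth have mean $|\cdot|_S$-norm at most $c\eta$. By (11), the fifth has mean Euclidean norm at most $c\eta/\sqrt k$. The triangle inequality completes the proof. ∎

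#### Step 4: A contradiction from volume

For $0\le j\le s$, define $r_j$ by $kr_j^2=(kr_0^2)^{1-j/s}$, and put $p_j=\lceil kr_j^2\rceil$. Since $1\le kr_0^2\le k$, we have $p_s=1$ and, for $j\geq1$,

$$kr_{j-1}^2n^{-1/s}\le p_j\le\min\{k,\,2kr_j^2\}.$$

Let $V_0=\{0\}$, which is an $r_0$-net of $S$. For $1\le j<s$, let $V_j\subset S$ be an $r_j$-net of size at most $\exp(c/r_j^2)$. Put $S_j=\operatorname{conv}(\pm V_j)$ for $j<s$, and $S_s=S$. For $1\le j\le s$, let $G_j$ be given by Lemma A.4 with $(r,p,V)=(r_{j-1},p_j,V_{j-1})$.

We claim that for each $1\le j\le s$ there is a set $\mathcal N_j$ with

$$S_j\subseteq\mathcal N_j+c\,(S_{j-1}+G_j),\qquad\#\mathcal N_j\le e^{ck}. \tag{13}$$

For $j=s$, this is Lemma A.4 with $p=1$ and $\mathcal N_s=\{0\}$.

For $j<s$, let $z\in S_j$. Draw independent points $z_1,\dots,z_{p_j}\in\pm V_j$, each with mean $z$. By symmetrization and Lemma A.4,

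$$\mathbb E\Big|z-\frac1{p_j}\sum_iz_i\Big|_{S_{j-1}+G_j}\le2c .$$

So we may take $\mathcal N_j$ to be the set of all averages of $p_j$ points of $\pm V_j$. Its size is at most $(2\,\#V_j)^{p_j}\le e^{ck}$. This proves (13).

Now iterate (13) down to $S_0=\{0\}$. It shows that $S$ is covered by $e^{csk}$ translates of one convex set of Gaussian width at most $c^s\eta$. By Urysohn's inequality, there is a universal constant $c_3$, independent of $c_1$, such that

$$\operatorname{vrad}(S)\le\frac{c_3^s\,\eta}{\sqrt k}=\frac{(c_3/c_1)^s}{\sqrt k\,L^2}.$$

For large $c_1$ this contradicts (2). Hence (5) is impossible, and the theorem follows. ∎

### A.5 Proof of Theorem 5.1

**Existence of the design.** Batson et al. (2012) show that any sum of rank-one positive semidefinite matrices in dimension $n+1$ can be reweighted on at most $4(n+1)$ terms. The new sum lies between the original and 9 times the original.

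Apply this to the vectors $\sqrt{\lambda(x)}\,(x,1)$. We obtain weights $\lambda'$ on at most $4(n+1)$ designs, of total mass at most 9, with $A_{\lambda'}\succeq A_\lambda$. Evaluating each $x$ exactly $\lceil T_0\lambda'(x)\rceil$ times carries out step 2 of the algorithm.

**Estimation.** Let $A=\sum_tx_tx_t^{\mathsf T}$. Then

$$(\hat\Theta-\Theta)z=\sum_t\langle A^{-1}x_t,z\rangle Y_t .$$

For independent centered vectors $Z_t$, Ledoux and Talagrand (1991, Theorem 6.21) give

$$\Big\|\,\big|\textstyle\sum_t Z_t\big|\,\Big\|_{\psi_2}\le c\,\mathbb E\big|\textstyle\sum_t Z_t\big|+c\Big(\sum_t\big\|\,|Z_t|\,\big\|_{\psi_2}^2\Big)^{1/2}.$$

Hence the process $z\mapsto|(\hat\Theta-\Theta)z|$ has subgaussian increments for the metric $c\sigma|A^{-1/2}(z-z')|$.

Talagrand's comparison theorem (Vershynin, 2018, Section 8.6) bounds the supremum of such a process, with probability at least $1-\delta$. The bound is $c$ times the sum of the Gaussian width and $\sqrt{\ln(2/\delta)}$ times the diameter, both taken in this metric. Since $A\succeq T_0A_\lambda$, we get

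$$\max_{z\in X-X}|(\hat\Theta-\Theta)z|\le c\sigma\,\frac{\mathcal W+\sqrt{n\ln(1/\delta)}}{\sqrt{T_0}}\le\frac\epsilon{2\beta}.$$

**Correctness.** On this event, $|\hat m-m|\le\epsilon/2$ for all pairs of designs. A Pareto optimal design $x$ has $m(x,x')=0$ for every $x'$, so it is returned. Every returned design $x$ has $m(x,x')\le\epsilon$ for every $x'$. Thus $P$ is a complete $\epsilon$-Pareto set. ∎
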